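\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pto}{\overset{P}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Adaptive testing for diffusion processes without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kawai and Uchida test the diffusion and drift parameters of an ergodic diffusion in two separate steps. We ask whether this can be done when the long-run behaviour of the process is unknown. Under their sampling condition $nh_n^2\to0$, the likelihood ratio, Wald and Rao statistics of the first step are shown to keep their chi-squared limit, in every dimension and uniformly in the drift. The process may be transient, and the information may have different random orders in different directions and need not converge under any normalization. We also obtain the power function. Under a slightly stronger sampling condition, the two steps are asymptotically independent, and a parametric bootstrap controls the level of the second step even if its statistic has no limit law. The Markov property takes the place of ergodicity and cannot be dropped: one fixed bounded path-dependent drift can drive the size of the first test to one along a subsequence.
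\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be the $d$-dimensional solution of
\[
dX_t=b(X_t,\beta)\,dt+a(X_t,\alpha)\,dW_t,\qquad X_0=x_0 .
\]
Here $W$ is an $r$-dimensional Wiener process, and $\alpha$ and $\beta$ range over compact convex sets $\Theta_\alpha\subset\R^{p_1}$ and $\Theta_\beta\subset\R^{p_2}$. The process is observed at $t_i=ih_n$, $0\le i\le n$, where $nh_n^2\to0$. We are interested in long horizons $T_n=nh_n\to\infty$.

Kawai and Uchida \cite{KU} test the hypotheses
\[
H_0^{(1)}:\ \alpha_1=\dots=\alpha_{r_1}=0,\qquad\qquad H_0^{(2)}:\ \beta_1=\dots=\beta_{r_2}=0
\]
one after the other, and so reach one of four conclusions. Both steps are justified by ergodicity. But ergodicity depends on the drift, which is still untested when the first conclusion is drawn, and $H_0^{(2)}$ itself may exclude it. In the second model of \cite{KU} the drift is $-\beta_1(x-\beta_2)$, and under the hypothesis $\beta_1=0$ the process is null recurrent and $\beta_2$ is not identified. This raises our question: \emph{can the four-way decision be made with no knowledge of the long-run behaviour of $X$?}

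The tests of Kitagawa and Uchida \cite{KiU}, De Gregorio and Iacus \cite{DI} and Nakakita and Uchida \cite{NU} also assume ergodicity. It is not needed for $\alpha$ on a fixed horizon, where the estimator is asymptotically mixed normal (Genon-Catalot and Jacod \cite{GJ}, Uchida and Yoshida \cite{UY}). For scalar processes, recurrence can serve as a substitute; see Bandi and Phillips \cite{BP}. Melnykova, Reynaud-Bouret and Samson \cite{MRS} give non-asymptotic tests for a constant diffusion matrix. The closest work is that of Jacod \cite{J}, who treats multidimensional diffusions on long horizons with no recurrence assumption. He proves that the normalized estimation errors are tight, which does not provide critical values. The obstacle to a limit law is that the usual martingale central limit theorems \cite{HH} require the normalized information to converge.

In this paper we obtain limit laws without such convergence.
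\begin{enumerate}
\item The first step needs no change. Its three statistics are asymptotically $\chi^2_{r_1}$ uniformly in the drift, and the power is a mixture of non-central chi-squared probabilities (Theorems \ref{t1} and \ref{t2}).
\item The first step is asymptotically independent of the likelihood ratio statistic of the second step (Theorem \ref{t3}).
\item The second step needs a new critical value, and simulation with the estimate of $\alpha$ plugged in gives a valid one (Theorem \ref{t4}).
\end{enumerate}
For example, the first result holds for every bounded Lipschitz drift if the diffusion model is identifiable, analytic, uniformly elliptic and bounded together with its derivatives. It fails for bounded path-dependent drifts (Proposition \ref{p2}).

The proof conditions on every $m$-th observation, where $m$ is a small power of $n$. Up to negligible errors, this skeleton determines the information matrix for $\alpha$ and the statistic for $\beta$. Yet it carries a vanishing fraction of the score for $\alpha$. Given the skeleton, that score is therefore an almost centred sum of independent terms.

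Several tools are borrowed. Peligrad \cite{Pe} proved a central limit theorem for stationary Markov chains by conditioning on the ends of blocks. Freezing coefficients on blocks is used on a fixed horizon by Mykland and Zhang \cite{MZ}. We control the conditional mean with the determinant inequality of Lai and Wei \cite{LW}. Lemma \ref{l1} is a dual form of an estimate of Bogachev, R\"ockner and Shaposhnikov \cite{BRS}, and the coupling in Lemma \ref{l6} is of the kind used by Hairer, Mattingly and Scheutzow \cite{HMS}.

Section 2 lists the assumptions and Section 3 states the theorems. Section 4 gives one example and two counterexamples. All proofs are in Section 5.

\section{Notation and assumptions}
We write $A^{\otimes2}=AA^\top$, $B[A]=\tr(BA^\top)$, $\|A\|^2=A[A]$ and $S=a^{\otimes2}$. The identity matrix is $E$, and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. The non-central chi-squared distribution function with $k$ degrees of freedom and non-centrality $\delta$ is $F_k(\cdot\,;\delta)$. The upper $\varepsilon$ point of $\chi_k^2$ is $\chi^2_{k,\varepsilon}$.

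The first step does not use a model for the drift, so we let the data come from
\[
dX_t=b(t,X_t)\,dt+a(X_t,\alpha_0)\,dW_t,\qquad X_0=x_0,
\]
with $b$ measurable. The function $a$ and the parameter sets are fixed. The true value $\alpha_0$, the drift $b$, the point $x_0$ and the function $w$ below may depend on $n$, but the constant $L$ may not. Since arbitrary sequences are allowed, all conclusions are uniform over classes in which the assumptions hold uniformly.

The separation of $\alpha$ from $\alpha_0$ along the observed path is measured by
\begin{gather*}
k(x,\alpha)=\tfrac12\big\{\tr\big(S^{-1}(x,\alpha)S(x,\alpha_0)\big)-d-\log\det\big(S^{-1}(x,\alpha)S(x,\alpha_0)\big)\big\},\\
K_n(\alpha)=\sum_{i=1}^nk(X_{t_{i-1}},\alpha),\qquad D_n=\inf_{\alpha\ne\alpha_0}\frac{K_n(\alpha)}{|\alpha-\alpha_0|^2}.
\end{gather*}
We assume that the following hold for some $L\geq1$ and $w:\R^d\to[1,\infty)$.
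\begin{enumerate}
\item[\bf A1] $b(t,\cdot)$, $a(\cdot,\alpha)$ and $w$ are $L$-Lipschitz, and $|b(t,x)|+\|a(x,\alpha)\|\le Lw(x)$.
\item[\bf A2] The derivatives $\partial_x^i\partial_\alpha^ja$, $i\le2$, $j\le3$, are continuous. They and $S^{-1}$ are bounded by $Lw(x)^L$.
\item[\bf A3] $\sup_n\sup_{t\le T_n}\E[w(X_t)^q]<\infty$ for every $q$.
\item[\bf A4] $\dist(\alpha_0,\partial\Theta_\alpha)\ge1/L$ and $D_n/\sqrt n\Pto\infty$.
\end{enumerate}

\begin{remark}
For bounded coefficients with bounded derivatives and uniformly elliptic $S$, take $w=1$. Then {\bf A3} is empty. The assumptions of \cite{KU} imply {\bf A1}--{\bf A4} with $w=1+|x|$. Indeed, $K_n/n$ then converges in $C^2$ to a function with a unique non-degenerate minimum, so $D_n$ has order $n$. Exponentially growing solutions, as for $b(x)=x$, are not covered.
\end{remark}

The next result shows that a bounded stretch of time already supplies the information required by {\bf A4}.

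\begin{proposition}\label{p1}
Assume {\bf A1}--{\bf A3}, $|x_0|\le L$, $h_n\to0$ and $\liminf T_n>0$. Suppose that the functions $S(\cdot,\alpha)-S(\cdot,\alpha')$, $\alpha\ne\alpha'$, and $\sum_ju_j\partial_{\alpha_j}S(\cdot,\alpha)$, $u\ne0$, are real analytic and not identically zero. Then $1/(h_nD_n)=O_P(1)$. In particular, $nh_n^2\to0$ implies $D_n/\sqrt n\Pto\infty$.
\end{proposition}

\section{Main results}
\subsection{Asymptotic distribution under the null hypothesis}
The quasi log likelihoods of \cite{KU} are
\begin{align*}
U_n^{(1)}(\alpha)&=-\frac12\sum_{i=1}^n\big\{h_n^{-1}S^{-1}(X_{t_{i-1}},\alpha)[(\Delta_iX)^{\otimes2}]+\log\det S(X_{t_{i-1}},\alpha)\big\},\\
U_n^{(2)}(\beta|\alpha)&=-\frac1{2h_n}\sum_{i=1}^nS^{-1}(X_{t_{i-1}},\alpha)\big[(\Delta_iX-h_nb(X_{t_{i-1}},\beta))^{\otimes2}\big].
\end{align*}
Let $\tilde\Theta_\alpha$ and $\tilde\Theta_\beta$ be the non-empty sets defined by the null hypotheses. Let $\hat\alpha_n$ and $\tilde\alpha_n$ maximize $U_n^{(1)}$ over $\Theta_\alpha$ and $\tilde\Theta_\alpha$, and put $J_n=-\partial_\alpha^2U_n^{(1)}(\hat\alpha_n)$. The statistics of the first step are
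\[
\Lambda_n^{(1)}=2\{U_n^{(1)}(\hat\alpha_n)-U_n^{(1)}(\tilde\alpha_n)\},\quad
W_n^{(1)}=J_n[(\hat\alpha_n-\tilde\alpha_n)^{\otimes2}],\quad
R_n^{(1)}=J_n^{-1}[(\partial_\alpha U_n^{(1)}(\tilde\alpha_n))^{\otimes2}].
\]
The matrix $J_n$ will be positive definite with probability tending to one, so the convention for singular $J_n$ is immaterial. We write $\mathcal T_n$ for any one of the three statistics.

\begin{theorem}\label{t1}
Assume {\bf A1}--{\bf A4} and $nh_n^2\to0$.
\begin{enumerate}
\item[(i)] Under $H_0^{(1)}$, $\mathcal T_n\dto\chi^2_{r_1}$.
\item[(ii)] Whether or not $H_0^{(1)}$ holds, $u^\top(\hat\alpha_n-\alpha_0)/(u^\top J_n^{-1}u)^{1/2}\dto N(0,1)$ for every $u\ne0$.
\end{enumerate}
\end{theorem}

\subsection{Power of the tests}
One formula covers local and fixed alternatives, and it requires no contiguity. Put $\delta_n=2\inf_{\alpha\in\tilde\Theta_\alpha}K_n(\alpha)$.

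\begin{theorem}\label{t2}
Assume {\bf A1}--{\bf A4} and $nh_n^2\to0$. For $\mathcal T_n=\Lambda_n^{(1)}$ or $W_n^{(1)}$ and every $x>0$,
\[
P(\mathcal T_n\le x)-\E[F_{r_1}(x;\delta_n)]\to0 .
\]
The same holds for $R_n^{(1)}$ if $\delta_n=O_P(1)$.
\end{theorem}

Since $\delta_n\ge2D_n\dist(\alpha_0,\tilde\Theta_\alpha)^2$, the likelihood ratio and Wald tests are consistent against every fixed alternative.

\subsection{The drift test and the four conclusions}
Set
\[
\Lambda_n^{(2)}(\alpha)=2\Big\{\sup_{\Theta_\beta}U_n^{(2)}(\cdot|\alpha)-\sup_{\tilde\Theta_\beta}U_n^{(2)}(\cdot|\alpha)\Big\}.
\]
The statistic of \cite{KU} is $\Lambda_n^{(2)}=\Lambda_n^{(2)}(\hat\alpha_n)$. We add one assumption.
\begin{enumerate}
\item[\bf B1] $b(t,x)=b(x,\beta_0)$ with $\beta_0\in\Theta_\beta$, and $|x_0|\le L$. Each $b(\cdot,\beta)$ is $L$-Lipschitz, and
$|b(x,\beta)-b(x,\beta')|\le L(1+|x|)^L|\beta-\beta'|$. Moreover, $n^{1+\gamma}h_n^2\to0$ for some $\gamma>0$.
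\end{enumerate}
The value $\beta_0$ may be unidentified, lie on the boundary or depend on $n$.

\begin{theorem}\label{t3}
Assume {\bf A1}--{\bf A4}, {\bf B1} and $H_0^{(1)}$. Whether or not $H_0^{(2)}$ holds, for every $x>0$ and every continuous $\varphi:[0,\infty]\to\R$,
\[
\E\big[1_{\{\mathcal T_n\le x\}}\varphi(\Lambda_n^{(2)})\big]-F_{r_1}(x;0)\,\E\big[\varphi(\Lambda_n^{(2)})\big]\to0 .
\]
\end{theorem}

Fix $\varepsilon\in(0,1)$. Let $G_n(\cdot|\alpha,\beta)$ be the distribution function of $\Lambda_n^{(2)}(\alpha)$ when the process starts at $x_0$ and has parameter $(\alpha,\beta)$. Define
\[
c_n(\alpha,\beta)=\inf\{x:G_n(x|\alpha,\beta)\ge1-\varepsilon\},\qquad
\hat c_n=\sup_{\beta\in\tilde\Theta_\beta}c_n(\hat\alpha_n,\beta)+\frac1{\log n}.
\]
Maximizing over nuisance parameters is a standard device \cite{Du}. The point here is that no maximization over $\alpha$ is needed. We reject $H_0^{(1)}$ if $\mathcal T_n>\chi^2_{r_1,\varepsilon}$, and $H_0^{(2)}$ if $\Lambda_n^{(2)}>\hat c_n$.

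\begin{theorem}\label{t4}
Assume {\bf A1}--{\bf A4}, {\bf B1} and $H_0^{(2)}$.
\begin{enumerate}
\item[(i)] $\limsup P(\Lambda_n^{(2)}>\hat c_n)\le\varepsilon$. If $H_0^{(1)}$ also holds, the probability of rejecting neither hypothesis is at least $(1-\varepsilon)^2-o(1)$.
\item[(ii)] Suppose that $b(\cdot,\beta)$ is the same function for all $\beta\in\tilde\Theta_\beta$, and that
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\sup_xP(|\Lambda_n^{(2)}-x|\le\eta)=0 .
\]
Then $P(\Lambda_n^{(2)}>\hat c_n)\to\varepsilon$. If $H_0^{(1)}$ also holds, the four conclusions have limiting probabilities $(1-\varepsilon)^2$, $\varepsilon(1-\varepsilon)$, $\varepsilon(1-\varepsilon)$ and $\varepsilon^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $H_0^{(2)}$ is simple and true, and that the assumptions of \cite{KU} also hold. Then \eqref{quant} below gives $\hat c_n\Pto\chi^2_{r_2,\varepsilon}$. So in the ergodic case the test agrees asymptotically with theirs, under the null hypothesis and under contiguous alternatives.
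\end{remark}

\section{Examples and counterexamples}
\subsection{Model 1}
The second model of \cite{KU} is
\[
dX_t=-\beta_1(X_t-\beta_2)\,dt+\Big(\alpha_1+\frac{\alpha_2}{1+X_t^2}+\alpha_3\cos^2X_t\Big)dW_t,\qquad h_n=n^{-2/3}.
\]
Choose $\Theta_\alpha$ so that $\inf a>0$, and let $\alpha_0$ be an interior point. Let the true $\beta_1$ be non-negative and take $w=1+\beta_1|x-\beta_2|$. Then {\bf A1}, {\bf A2} and {\bf B1} are clear, and {\bf A3} follows from
\[
\beta_1(X_t-\beta_2)=\beta_1e^{-\beta_1t}(x_0-\beta_2)+\beta_1\int_0^te^{-\beta_1(t-s)}a(X_s,\alpha_0)\,dW_s .
\]
Proposition \ref{p1} gives {\bf A4}. Our theorems thus apply uniformly in $\beta_1\ge0$, including $\beta_1=0$ and $\beta_1=c/T_n$. At $\beta_1=0$ the second step is a unit root problem, for which chi-squared calibration is known to fail already with constant $a$ and known $\beta_2$ \cite{Ph}.

Theorems \ref{t1} and \ref{t2} also apply if the drift model is wrong and $b\equiv1$. Then $X_t/t\to1$, so the information has order $n$ for $\alpha_1$, while for $\alpha_2$ it is a random multiple of $1/h_n$.

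\subsection{Model 2}
On a fixed horizon, Girsanov's theorem and stable convergence show that a bounded adapted drift does not affect the limit law. On a long horizon it can. Let $d=1$, $|\alpha|\le1/2$ and
\[
S(x,\alpha)=\frac1{1-\alpha g(x)},\qquad g(x)=\frac1{1+e^x},\qquad\alpha_0=0,\qquad x_0=0 .
\]
By Proposition \ref{p1} and Theorem \ref{t1}, $\Lambda_n^{(1)}\dto\chi_1^2$ for every bounded $b(t,x)$ that is uniformly Lipschitz in $x$.

\begin{proposition}\label{p2}
Let $T_n\to\infty$ and $nh_n^2\to0$. There is an adapted process $b_t\in\{-1,1\}$, not depending on $n$, such that for $dX_t=b_t\,dt+dW_t$ we have $\Lambda_n^{(1)}\Pto\infty$ along a subsequence.
\end{proposition}

The mechanism is classical optional stopping. The drift waits until the score is large and then moves the process to a region that carries almost no information.

\subsection{Model 3}
The scale $\sqrt n$ in {\bf A4} comes from the curvature of the model, as in the theory of weak identification \cite{AM}. Let $d=3$, $b=0$, $|\alpha|\le1/4$ and
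\[
S^{-1}(x,\alpha)=(1-\alpha e^{-|x|^2}-\alpha^2)E,\qquad\alpha_0=0,\qquad x_0=0 .
\]
Here $X=W$, so there is no discretization bias. By transience $D_n$ has order $1/h_n$, and {\bf A4} amounts to $nh_n^2\to0$.

\begin{proposition}\label{p3}
Let $h_n\to0$ and $T_n\to\infty$. If $nh_n^2\to0$, then $\Lambda_n^{(1)}\dto\chi_1^2$. If $nh_n^2\to\infty$, then $\Lambda_n^{(1)}\dto\max(Z,0)^2$, where $Z\sim N(0,1)$.
\end{proposition}

\section{Proofs}
We write $h=h_n$, $T=T_n$, $S_0=S(\cdot,\alpha_0)$ and $g_i=g(X_{t_i})$ for a function $g$. The filtration is $(\mathcal F_t)$, and constants $C$ do not depend on $n$. Until the proofs of the propositions, {\bf A1}--{\bf A4} and $nh^2\to0$ are in force, and $n$ is large. By {\bf A1} and the inequalities of Burkholder and Gronwall,
\begin{equation}\label{mom}
\E\Big[\sup_{v\le t}|X_{s+v}-X_s|^q\,\Big|\,\mathcal F_s\Big]\le C_qw(X_s)^qt^{q/2}\qquad(t\le1,\ q\ge2).
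\end{equation}

We write $\xi\prec\chi$ if $P(|\xi|>n^\eta\chi)\le C_{\eta,q}n^{-q}$ for all $\eta,q>0$. Polynomially many such bounds with the same constants hold simultaneously. For instance, $\sup_{t\le T}w(X_t)\prec1$.

Let $e_i$ be martingale differences with uniformly bounded moments of every order, and let $y_i$ be adapted with $\sum|y_i|^2\prec n^C$. Then
\begin{equation}\label{mart}
\sum_{i=1}^ny_{i-1}\cdot e_i\prec1+\Big(\sum_{i=1}^n|y_{i-1}|^2\Big)^{1/2}.
\end{equation}
To see this, stop the sum before $\sum|y_{i-1}|^2$ exceeds $v$. By Burkholder's inequality the stopped sum has $L^q$ norm at most $C_q\sqrt v\,\|\max_i|e_i|\|_q\le C_q\sqrt v\,n^{1/q}$. Now take a union bound over $O(\log n)$ dyadic values of $v$. In the same way, a continuous local martingale with $M_0=0$ and $\langle M\rangle_T\prec n^C$ satisfies $M_T\prec n^{-1}+\langle M\rangle_T^{1/2}$.

We regard symmetric matrices as vectors with inner product $B[A]$, and put
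\[
Z_i=h^{-1/2}S_0^{-1/2}(X_{t_{i-1}})\Delta_iX,\qquad\zeta_i=2^{-1/2}(Z_i^{\otimes2}-E),\qquad\bar\zeta_i=\zeta_i-\E[\zeta_i|\mathcal F_{t_{i-1}}].
\]
If $Z_i$ were standard normal, $\zeta_i$ would have mean zero and identity covariance. It\^o's formula and \eqref{mom} give
\begin{equation}\label{bias}
|\E[\zeta_i|\mathcal F_{t_{i-1}}]|\le Cw_{i-1}^Ch,\qquad\E[|\zeta_i|^q|\mathcal F_{t_{i-1}}]\le C_qw_{i-1}^{C_q}.
\end{equation}

Fix $\rho\in(0,1/10]$, and let $m=\lfloor n^\rho\rfloor$ and $N=\lfloor n/m\rfloor$. Note that $m^5h\le1$. The skeleton is $Y_j=X_{t_{jm}}$, and $\mathcal S_n=\sigma(Y_0,\dots,Y_N,X_T)$. For $1\le j\le N$ set
\[
\eta_j=m^{-1/2}\sum_{i=(j-1)m+1}^{jm}\bar\zeta_i,\qquad\mu_j=\E[\eta_j|Y_{j-1},Y_j],\qquad Q_j=\E[\eta_j^{\otimes2}|Y_{j-1},Y_j].
\]
By the Markov property, the $\eta_j$ are independent given $\mathcal S_n$, with conditional first and second moments $\mu_j$ and $Q_j$. The first two lemmas show that the conditioning hardly changes these moments.

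\begin{lemma}\label{l1}
The law of $X_{s+h}$ given $X_s=y$ is within $Cw(y)^C\sqrt h$ of $N(y,hS_0(y))$ in total variation.
\end{lemma}

\begin{proof}
Take $s=0$ and $g\in C_c^\infty$ with $|g|\le1$. We may assume that the coefficients are smooth, with bounded space derivatives of all positive orders. Indeed, mollify them at scale $\eta$ and append the columns of $L\eta E$ to $a$. The new diffusion matrix is at least $S_0/2$, the bounds below are uniform in $\eta$, and the solutions converge as $\eta\to0$.

Let $\mathcal A_t$ be the generator, $u(t,z)=\E[g(X_h)|X_t=z]$, and $p_t$ the density of $N(y,tS_0(y))$. For $\psi=u$ or $u^2$, integration by parts gives
\begin{gather*}
\frac d{dt}\int\psi p_t=\int\{(\partial_t+\mathcal A_t)\psi+v_t\cdot\nabla\psi\}p_t,\\
v_t(z)=-b(t,z)+\tfrac12\operatorname{div}S_0(z)-\tfrac1{2t}(S_0(z)-S_0(y))S_0^{-1}(y)(z-y).
\end{gather*}
Put
\[
I_1^2=\int_0^h\!\!\int S_0[(\nabla u)^{\otimes2}]p_t,\qquad I_2^2=\int_0^h\!\!\int S_0^{-1}[v_t^{\otimes2}]p_t .
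\]
Gaussian moment bounds give $I_2^2\le Cw(y)^Ch$. We have $(\partial_t+\mathcal A_t)u=0$ and $(\partial_t+\mathcal A_t)u^2=S_0[(\nabla u)^{\otimes2}]$. The choice $\psi=u^2$ yields $I_1^2\le1+2I_1I_2$, so $I_1\le1+2I_2$. The choice $\psi=u$ then yields $|\int gp_h-u(0,y)|\le\min(2,I_1I_2)\le3I_2$.
\end{proof}

\begin{lemma}\label{l2}
$\E[|\mu_j|^2+\|Q_j-E\|\mid Y_{j-1}]\le Cw(Y_{j-1})^Cm^{-1/4}$ and $\E[|\eta_j|^4\mid Y_{j-1}]\le Cw(Y_{j-1})^C$.
\end{lemma}

\begin{proof}
Condition on $Y_{j-1}=x$ and write $w=w(x)$. The second bound follows from Burkholder's inequality and \eqref{bias}.

Let $P$ be the law of the $m$ observations in the block. Let $P^0$ be the law of the random walk from $x$ with $N(0,hS_0(x))$ steps. We change one transition at a time, using Lemma \ref{l1}, \eqref{mom} and the bound $\|N(0,A)-N(0,A')\|_{TV}\le C\|A^{-1}\|\|A-A'\|$. This gives
\[
\|P-P^0\|_{TV}\le Cw^Cm\sqrt{mh}\le Cw^C/m .
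\]
Define $\eta^0$ as $\eta_j$, but without centring and with $S_0(x)$ in place of $S_0(X_{t_{i-1}})$. By \eqref{mom} and \eqref{bias}, $\|\eta_j-\eta^0\|_{L^4(P)}\le Cw^Cm\sqrt h\le Cw^C/m$.

Under $P^0$, apply to the $m$ normalized steps an orthogonal matrix with first row $m^{-1/2}(1,\dots,1)$. This leaves the sum of their tensor squares unchanged. Hence $\eta^0=m^{-1/2}\sum_{i=1}^m\zeta_i'$, where the $\zeta_i'$ are i.i.d.\ with mean zero and identity covariance, $\zeta_1'$ is a function of $Y_j$, and the others are independent of $Y_j$. Thus
\[
\E^0[\eta^0|Y_j]=m^{-1/2}\zeta_1',\qquad\E^0[(\eta^0)^{\otimes2}|Y_j]-E=m^{-1}\big((\zeta_1')^{\otimes2}-E\big).
\]
Let $\psi(y)$ be a coordinate of $y$ or of $y^{\otimes2}-E$, and let $|g|\le1$. By the Cauchy--Schwarz inequality,
\[
|\E[g(Y_j)\psi(\eta_j)]|\le|\E^0[g(Y_j)\psi(\eta^0)]|+Cw^C\big(\|P-P^0\|_{TV}^{1/2}+m^{-1}\big)\le Cw^Cm^{-1/2}.
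\]
Taking the supremum over $g$ gives $\E|\mu_j|+\E\|Q_j-E\|\le Cw^Cm^{-1/2}$. Finally, $\E|\mu_j|^2\le(\E|\mu_j|)^{1/2}(\E|\eta_j|^3)^{1/2}$.
\end{proof}

Next we express the score and the information through the blocks. Put
\[
B(x,\alpha)=2^{-1/2}\big(E-S_0^{1/2}(x)S^{-1}(x,\alpha)S_0^{1/2}(x)\big),\qquad f(x)=\partial_\alpha B(x,\alpha_0),
\]
where $f(x)$ is viewed as a linear map on $\R^{p_1}$. Direct computation gives
\begin{equation}\label{dec}
U_n^{(1)}(\alpha)-U_n^{(1)}(\alpha_0)=M_n(\alpha)-K_n(\alpha),\qquad M_n(\alpha)=\sum_{i=1}^nB(X_{t_{i-1}},\alpha)\cdot\zeta_i,
\end{equation}
and $\partial_\alpha U_n^{(1)}(\alpha_0)=\sum_if_{i-1}^\top\zeta_i$. Let $\phi_j=\sqrt m\,f(Y_{j-1})$, and define
\[
V=\sum_{i=1}^nf_{i-1}^\top f_{i-1},\qquad\bar V_j=\sqrt n\,E+\sum_{l=1}^j\phi_l^\top\phi_l,\qquad\bar V=\bar V_N,\qquad\Xi_n=\bar V^{-1/2}\sum_{j=1}^N\phi_j^\top\eta_j .
\]
We write $|v|_V^2=v^\top Vv$. Since $V=\partial_\alpha^2K_n(\alpha_0)\ge2D_nE$, condition {\bf A4} implies, uniformly in $v$ and $\alpha$,
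\begin{equation}\label{small}
\sqrt n\,|v|^2\le o_P(1)|v|_V^2,\qquad\sqrt n\,|\alpha-\alpha_0|^2\le o_P(1)K_n(\alpha).
\end{equation}

\begin{lemma}\label{l3}
$\sup_{v\ne0}\big||v|_{\bar V}/|v|_V-1\big|\Pto0$ and $\bar V^{-1/2}\partial_\alpha U_n^{(1)}(\alpha_0)-\Xi_n\Pto0$.
\end{lemma}

\begin{proof}
Fix a unit vector $v$. Let $g$ be a coordinate of $fv$, and put $\|g\|_n^2=\sum_{i<n}g_i^2$. The function $g$ and its first two derivatives are bounded by $Cw^C$. Compare $g_i$ with the values in a window of $\lceil n^{1/4}\rceil$ indices containing $i$. By \eqref{mom} and $h\le n^{-1/2}$,
\[
\max_{i<n}g_i^2\prec n^{-1/4}(\|g\|_n^2+1).
\]
It\^o's formula gives $g_i-g_{i-1}=\sqrt h\,e_i+h\,e_i'$, where the $e_i$ are as in \eqref{mart} and $e_i'\prec1$. Therefore
\begin{align*}
\sum_{i=1}^{n-1}(g_i-g_{i-1})^2&=g_{n-1}^2-g_0^2-2\sum_{i=1}^{n-1}g_{i-1}(g_i-g_{i-1})\\
&\prec n^{-1/4}\|g\|_n^2+1+(\sqrt h+h\sqrt n)\|g\|_n\prec n^{-1/4}(\|g\|_n^2+\sqrt n).
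\end{align*}
Let $\bar f_i=f(Y_{j-1})$ for $(j-1)m\le i<jm$, $j\le N$, and $\bar f_i=0$ for $i\ge Nm$. Define $\bar g_i$ likewise. Then
\[
\sum_{i<n}(g_i-\bar g_i)^2\le m^2\sum_{i=1}^{n-1}(g_i-g_{i-1})^2+m\max_{i<n}g_i^2 .
\]
Using $m^2\le n^{1/5}$ and \eqref{mart}, we obtain
\[
\sum_{i<n}|(f_i-\bar f_i)v|^2+\Big|\sum_{i=1}^n(f_{i-1}-\bar f_{i-1})v\cdot\bar\zeta_i\Big|^2\prec n^{-1/20}(|v|_V^2+\sqrt n).
\]
Both sides are Lipschitz in $v$ with constants $\prec n^C$, so a net of polynomial size makes this bound simultaneous over the unit sphere. By \eqref{bias} and the Cauchy--Schwarz inequality, we also have
\[
\Big|\sum_if_{i-1}v\cdot(\zeta_i-\bar\zeta_i)\Big|\le|v|_V\,O_P(\sqrt{nh^2}).
\]
Since $\sum\bar f_i^\top\bar f_i=\bar V-\sqrt nE$ and $\sum\bar f_{i-1}^\top\bar\zeta_i=\bar V^{1/2}\Xi_n$, both claims follow from \eqref{small}.
\end{proof}

The following lemma replaces the martingale central limit theorem.

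\begin{lemma}\label{l4}
The conditional law of $\Xi_n$ given $\mathcal S_n$ converges weakly to $N(0,E)$, in probability.
\end{lemma}

\begin{proof}
Put $\pi_j=\tr(\bar V_j^{-1}\phi_j^\top\phi_j)$. Both $\bar V_j$ and $\pi_j$ are functions of $Y_0,\dots,Y_{j-1}$. We have
\[
\pi_j=\tr(E-\bar V_j^{-1}\bar V_{j-1})\le\log\det\bar V_j-\log\det\bar V_{j-1},
\]
so $\sum_j\pi_j\le p_1\log(1+\sum_j\|\phi_j\|^2)$. Together with {\bf A3}, this shows that for all $C$ and $\eta>0$,
\begin{equation}\label{pot}
\E\sum_j\pi_jw(Y_{j-1})^C=O(n^\eta).
\end{equation}

The conditional mean of $\Xi_n$ is $\bar V^{-1/2}\nu_N$, where $\nu_j=\sum_{l\le j}\phi_l^\top\mu_l$. Since $\bar V_j^{-1}\le\bar V_{j-1}^{-1}$,
\[
\nu_j^\top\bar V_j^{-1}\nu_j\le\nu_{j-1}^\top\bar V_{j-1}^{-1}\nu_{j-1}+2\nu_{j-1}^\top\bar V_j^{-1}\phi_j^\top\mu_j+\pi_j|\mu_j|^2 .
\]
The middle term has mean zero, because $\E[\mu_j|Y_0,\dots,Y_{j-1}]=0$. Lemma \ref{l2} and \eqref{pot} give $\E|\bar V^{-1/2}\nu_N|^2=O(n^\eta m^{-1/4})$, which tends to zero for small $\eta$.

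Let $\Gamma_j=\phi_j\bar V^{-1/2}$, so that $\|\Gamma_j\|^2\le\pi_j$. The conditional covariance of $\Xi_n$ is $\sum_j\Gamma_j^\top(Q_j-\mu_j^{\otimes2})\Gamma_j$. Its expected distance from $\sum_j\Gamma_j^\top\Gamma_j=E-\sqrt n\,\bar V^{-1}$ is at most
\[
\E\sum_j\pi_j(\|Q_j-E\|+|\mu_j|^2)=O(n^\eta m^{-1/4}).
\]
Moreover, $\sqrt n\,\bar V^{-1}\Pto0$ by \eqref{small} and Lemma \ref{l3}.

Finally, $\pi_j\le Cmn^{-1/2}w(Y_{j-1})^C$, so
\[
\E\sum_j|\Gamma_j^\top\eta_j|^3\le\E\sum_j\pi_j^{3/2}|\eta_j|^3=O(n^\eta m^{1/2}n^{-1/4})\to0 .
\]
Given $\mathcal S_n$, the $\Gamma_j$ are constants and the $\eta_j$ are independent. Lyapunov's theorem, applied along almost surely convergent subsequences, proves the lemma.
\end{proof}

We now use the coordinates $z=\bar V^{1/2}(\alpha-\alpha_0)$. With probability tending to one, any fixed ball $\{|z|\le R\}$ lies in the interior of the parameter set.

\begin{lemma}\label{l5}
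(i) With probability tending to one, uniformly in $\alpha\in\Theta_\alpha$,
\[
|z|\le C(1+K_n(\alpha)),\qquad-2K_n(\alpha)-O_P(1)\le U_n^{(1)}(\alpha)-U_n^{(1)}(\alpha_0)\le O_P(1)-\tfrac12K_n(\alpha).
\]
(ii) In the $C^2$ norm on every ball $\{|z|\le R\}$,
\[
K_n=\tfrac12|z|^2+o_P(1),\qquad U_n^{(1)}-U_n^{(1)}(\alpha_0)=\Xi_n\cdot z-\tfrac12|z|^2+o_P(1).
\]
\end{lemma}

\begin{proof}
Write $u=\alpha-\alpha_0$. We first note that
\begin{equation}\label{sob}
\sup_\alpha\|\partial_\alpha^2M_n(\alpha)\|=O_P(\sqrt n).
\end{equation}
For the martingale part this follows from Burkholder's inequality and the embedding $W^{1,q}(\Theta_\alpha)\subset C(\Theta_\alpha)$, $q>p_1$. The remaining part is $O_P(nh)$ by \eqref{bias}.

On $\{|B|\le1/4\}$, $k$ is a fixed smooth function of $B$. It equals $|B|^2/2+O(|B|^3)$ and is at least $c|B|^2$. Treating the case $|B|>1/4$ by the bounds in {\bf A2}, we get, for all $x$ and $\alpha$,
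\begin{equation}\label{pt}
|B|\le C\sqrt k+4|B|^2,\qquad\big|\partial_\alpha^2k[v^{\otimes2}]-|(\partial_\alpha B)v|^2\big|\le Cw^C|B||v|^2 .
\end{equation}
Also $|B|+\|\partial_\alpha B-f\|\le Cw^C|u|$ and $|B-fu|\le Cw^C|u|^2$.

(i) These bounds give $|fu|\le C\sqrt k+Cw^C|u|^2$. By \eqref{small},
\[
|u|_V\le C\sqrt{K_n}+O_P(\sqrt n)|u|^2\le C\sqrt{K_n}+o_P(1)K_n .
\]
This proves the bound on $|z|$. Lemmas \ref{l3} and \ref{l4} and \eqref{sob} now yield
\[
|M_n(\alpha)|\le O_P(1)|u|_V+O_P(\sqrt n)|u|^2\le O_P(1)\sqrt{K_n}+o_P(1)K_n ,
\]
and (i) follows from \eqref{dec}.

(ii) Uniformly on $\{|z|\le R\}$ we have $\sqrt n|u|^2=o_P(1)$. Evaluating the summands at $X_{t_{i-1}}$, we obtain
\[
\sum_iw^C|B|\le O_P(\sqrt n)\Big(\sum_i|B|^2\Big)^{1/2}=O_P(\sqrt n),\qquad\sum_i|(\partial_\alpha B-f)v|^2=o_P(\sqrt n)|v|^2 .
\]
By \eqref{pt} and \eqref{small}, $\partial_\alpha^2K_n[v^{\otimes2}]=(1+o_P(1))|v|_V^2$. By \eqref{sob} and \eqref{small}, $\partial_\alpha^2M_n[v^{\otimes2}]=o_P(1)|v|_V^2$. Integrate from $z=0$ and use Lemma \ref{l3}.
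\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
We show that for arbitrary events $\Omega_n\in\mathcal S_n$,
\begin{equation}\label{joint}
P(\{\mathcal T_n\le x\}\cap\Omega_n)-\E[F_{r_1}(x;\delta_n)1_{\Omega_n}]\to0,
\end{equation}
assuming $\delta_n=O_P(1)$ in Rao's case. This gives Theorem \ref{t2}. It also gives Theorem \ref{t1}(i), since $\delta_n=0$ under $H_0^{(1)}$.

In the coordinates $z$, the null hypothesis defines an $\mathcal S_n$-measurable affine subspace $\mathcal H_n$ of codimension $r_1$. Put $\bar\delta_n=\dist(0,\mathcal H_n)^2$, and let $\hat z,\tilde z$ correspond to $\hat\alpha_n,\tilde\alpha_n$. Lemma \ref{l5}(i) gives
\begin{equation}\label{tight}
K_n(\hat\alpha_n)=O_P(1),\qquad K_n(\tilde\alpha_n)\le2\delta_n+O_P(1),\qquad\Lambda_n^{(1)}\ge\tfrac12\delta_n-O_P(1).
\end{equation}
Hence $\hat z$ is tight, and Lemma \ref{l5}(ii) gives $\hat z=\Xi_n+o_P(1)$ and $\bar V^{-1/2}J_n\bar V^{-1/2}\Pto E$. The unit vector in the direction $\bar V^{-1/2}u$ is $\mathcal S_n$-measurable, so Lemma \ref{l4} proves Theorem \ref{t1}(ii).

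Fix $R$ and work on $\{\bar\delta_n\le R\}$. By Lemma \ref{l5} and \eqref{tight}, $\delta_n=\bar\delta_n+o_P(1)$ and $\tilde z$ is tight. Thus $\tilde z$ is within $o_P(1)$ of the orthogonal projection of $\Xi_n$ onto $\mathcal H_n$, and the gradient at $\tilde z$ is $\Xi_n-\tilde z+o_P(1)$. All three statistics therefore equal
\[
\dist(\Xi_n,\mathcal H_n)^2+o_P(1).
\]
The function $\dist(\cdot,\mathcal H_n)$ is $\mathcal S_n$-measurable and $1$-Lipschitz. So Lemma \ref{l4} proves \eqref{joint} with $\Omega_n\cap\{\bar\delta_n\le R\}$ in place of $\Omega_n$.

It remains to let $R\to\infty$. For every $y$, the vector $\tilde z$ is tight on $\{\delta_n\le y\}$ and on $\{\Lambda_n^{(1)}\le y\}$, by \eqref{tight}. It is also tight on $\{W_n^{(1)}\le y\}$, because $W_n^{(1)}=(1+o_P(1))|\hat z-\tilde z|^2$. Now $\bar\delta_n\le|\tilde z|^2$, and $F_{r_1}(x;\delta)\to0$ as $\delta\to\infty$. Hence the contribution of $\{\bar\delta_n>R\}$ to each term of \eqref{joint} vanishes as $n\to\infty$ and then $R\to\infty$.
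\end{proof}

For the second step assume {\bf B1}, with $\gamma\le1/5$ without loss of generality. Choose $\rho=\gamma/2$, and put $\tau=n^{-1/4}$, $\epsilon_n=n^{-\gamma/10}$ and $\lambda_n=n^{\gamma/20}$. Then
\[
mh\le\tau^2,\qquad\tau^2T\le n^{-\gamma/2}.
\]
By \eqref{small} and \eqref{tight}, $P(|\hat\alpha_n-\alpha_0|\le\tau)\to1$.

\begin{lemma}\label{l6}
There is an $\mathcal S_n$-measurable $\bar\Lambda_n\ge0$, with distribution function $\bar G_n$, that has the following properties.
\begin{enumerate}
\item[(i)] With probability tending to one, $|\Lambda_n^{(2)}\wedge2\lambda_n-\bar\Lambda_n\wedge2\lambda_n|\le\epsilon_n$. Under $H_0^{(2)}$ the truncation can be omitted.
\item[(ii)] Under $H_0^{(2)}$, for large $n$, all $x$ and all $|\alpha-\alpha_0|\le\tau$,
\[
\bar G_n(x-\epsilon_n)-\epsilon_n\le G_n(x|\alpha,\beta_0)\le\bar G_n(x+\epsilon_n)+\epsilon_n .
\]
\end{enumerate}
\end{lemma}

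\begin{proof}
Write $b=b(\cdot,\beta_0)$ and $g_\beta=b(\cdot,\beta)-b$. For a deterministic $\alpha$ with $|\alpha-\alpha_0|\le\tau$, let
\[
dX_t'=b(X_t')\,dt+a(X_t',\alpha)\,dW_t+(\log n)(X_t-X_t')\,dt,\qquad X_0'=x_0 .
\]
We have $\|a(X_t',\alpha)-a(X_t,\alpha_0)\|\le L|X_t'-X_t|+C\tau w(X_t)^L$. For each $q\ge2$ and large $n$, It\^o's formula therefore gives
\[
\frac d{dt}\E|X_t'-X_t|^q\le-\E|X_t'-X_t|^q+C_q\tau^q .
\]
So $\E|X_t'-X_t|^q\le C_q\tau^q$ for $t\le T$. Burkholder's inequality on each $[t_{i-1},t_i]$ then gives $\sup_{t\le T}|X_t'-X_t|\prec\tau$. The added drift amounts to shifting $W$ at the rate $(\log n)(a^\top S^{-1})(X_t',\alpha)(X_t-X_t')$. By Girsanov's theorem and Pinsker's inequality,
\begin{equation}\label{tv}
\|\mathrm{Law}(X')-P_{\alpha,\beta_0}\|_{TV}\le C\tau\sqrt T\log n=o(\epsilon_n),
\end{equation}
where $P_{\alpha,\beta_0}$ is the law on $[0,T]$ of the diffusion with parameter $(\alpha,\beta_0)$.

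Now consider
\[
\mathcal L(\beta)=\int_0^Tg_\beta(\xi_t)^\top S^{-1}(\xi_t,\alpha)\big\{d\mathcal X_t-b(\xi_t)\,dt-\tfrac12g_\beta(\xi_t)\,dt\big\}
\]
in three cases.
\begin{enumerate}
\item[(a)] $\mathcal X=X$, and $\xi_t$ is the value of $X$ at the last observation time.
\item[(b)] $\mathcal X=X'$, and $\xi_t$ is the value of $X'$ at the last observation time.
\item[(c)] $\mathcal X=X$, $\xi_t$ is the last skeleton value $Y_j$, and $\alpha=\alpha_0$.
\end{enumerate}
In (a) and (b), $\mathcal L$ equals $U_n^{(2)}(\cdot|\alpha)-U_n^{(2)}(\beta_0|\alpha)$, computed from $X$ and $X'$ respectively. In (c) it is $\mathcal S_n$-measurable. We denote it by $\bar{\mathcal L}$ in that case, and put $\bar\Lambda_n=2(\sup_{\Theta_\beta}\bar{\mathcal L}-\sup_{\tilde\Theta_\beta}\bar{\mathcal L})$.

In each case $d\mathcal X_t-b(\xi_t)dt=\sigma_t\,dW_t+\kappa_t\,dt$, with
\[
\sup_{t\le T}\big(|\xi_t-X_t|+\|\sigma_t-a(X_t,\alpha_0)\|+|\kappa_t|\big)\prec\tau .
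\]
Let $\psi_t=(a^\top S^{-1})(X_t,\alpha_0)g_\beta(X_t)$, $A=A(\beta)=\int_0^T|\psi_t|^2dt$ and $y_t=S^{-1}(\xi_t,\alpha)g_\beta(\xi_t)$. Then
\[
\mathcal L=\int_0^T\sigma_t^\top y_t\cdot dW_t+\int_0^Ty_t\cdot\kappa_t\,dt-\frac12\int_0^T|a(\xi_t,\alpha)^\top y_t|^2dt .
\]
The function $g_\beta$ is $2L$-Lipschitz, and $g_\beta(X_t)=a(X_t,\alpha_0)\psi_t$. Hence, simultaneously for $t\le T$,
\[
|\sigma_t^\top y_t-\psi_t|+|a(\xi_t,\alpha)^\top y_t-\psi_t|\prec\tau(1+|\psi_t|),\qquad|y_t|\prec|\psi_t|+\tau .
\]
Put $\ell=\int_0^T\psi_t\cdot dW_t-A/2$. The continuous version of \eqref{mart} gives $\ell+A/2\prec1+\sqrt A$ and
\[
\mathcal L-\ell\prec n^{-1}+\tau\sqrt{T+A}+\tau\sqrt{TA}+\tau^2T+\tau A\prec n^{-\gamma/4}(1+A).
\]
Each $\mathcal L$ is a finite sum. These sums and $A$ are Lipschitz in $\beta$, and in case (a) also in $\alpha$, with constants $\prec n^C$. Applying the above bounds on a net, we find that with probability $1-O(n^{-1})$,
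\[
|\mathcal L-\bar{\mathcal L}|\le n^{-\gamma/5}(1+A),\qquad\max(\mathcal L,\bar{\mathcal L})\le\lambda_n-A/4\qquad\text{for all }\beta .
\]
In case (a) this holds simultaneously for all $|\alpha-\alpha_0|\le\tau$. In case (b) the probability bound is uniform in $\alpha$.

Wherever $\mathcal L$ or $\bar{\mathcal L}$ exceeds $-\lambda_n$, we have $A\le8\lambda_n$. Hence
\[
\sup_\beta\big|\mathcal L\vee(-\lambda_n)-\bar{\mathcal L}\vee(-\lambda_n)\big|\le9n^{-3\gamma/20}\le\epsilon_n/4 .
\]
Both functions vanish at $\beta_0$. Truncating them below at $-\lambda_n$ therefore does not change the likelihood ratio statistics truncated above at $2\lambda_n$, and the latter differ by at most $\epsilon_n$. Under $H_0^{(2)}$ the statistics are at most $2\lambda_n$ anyway. Case (a) with $\alpha=\hat\alpha_n$ proves (i). Case (b) and \eqref{tv} prove (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
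By Lemma \ref{l6}(i), $\varphi(\Lambda_n^{(2)})-\varphi(\bar\Lambda_n)\Pto0$. Since the events in \eqref{joint} are arbitrary, that relation extends to uniformly bounded $\mathcal S_n$-measurable weights. Apply it with the weight $\varphi(\bar\Lambda_n)$ and $\delta_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $q_n^\pm=\inf\{x:\bar G_n(x)\ge1-\varepsilon\pm\epsilon_n\}$. By Lemma \ref{l6}(ii), with probability tending to one,
\begin{equation}\label{quant}
q_n^--\epsilon_n\le c_n(\hat\alpha_n,\beta_0)\le q_n^++\epsilon_n .
\end{equation}
Put $\Omega_n=\{\bar\Lambda_n\le q_n^-\}\in\mathcal S_n$, so that $P(\Omega_n)\ge1-\varepsilon-\epsilon_n$. Since $2\epsilon_n\le1/\log n$, Lemma \ref{l6}(i) shows that $\Omega_n\subset\{\Lambda_n^{(2)}\le\hat c_n\}$ up to an event of vanishing probability. Together with \eqref{joint}, this proves (i).

In (ii), $\hat c_n=c_n(\hat\alpha_n,\beta_0)+1/\log n$. Up to an event of vanishing probability, the acceptance event is then contained in $\{\bar\Lambda_n\le q_n^++2/\log n\}$. We have $P(\bar\Lambda_n<q_n^+)\le1-\varepsilon+\epsilon_n$. By the assumption in (ii) and Lemma \ref{l6}(i), $P(q_n^+\le\bar\Lambda_n\le q_n^++2/\log n)\to0$. So $P(\Omega_n)\to1-\varepsilon$, and the acceptance event differs from $\Omega_n$ by an event of vanishing probability. The four limits follow from \eqref{joint}.
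\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Fix $0<t_*<\liminf T_n$. Let $\mathcal C$ be the compact set of triples $c=(\alpha,\alpha',u)$ with $|u|=1$ and $\alpha'-\alpha=|\alpha'-\alpha|u$. For a continuous path $\omega$, define
\[
\Psi(x,c)=\int_0^1\sum_ju_j\partial_{\alpha_j}S(x,\alpha+s(\alpha'-\alpha))\,ds,\qquad\Phi(\omega)=\min_{c\in\mathcal C}\int_0^{t_*}\|\Psi(\omega_t,c)\|^2dt .
\]
Each $\Psi(\cdot,c)$ is analytic and not identically zero, and $\Phi$ is continuous. For $|x|\le R$ we have $k(x,\alpha)\ge c_R\|S(x,\alpha)-S(x,\alpha_0)\|^2$ with $c_R>0$. Thus $hD_n\ge c_R(\Phi(X)-o_P(1))$ on $\{\sup_{t\le t_*}|X_t|\le R\}$.

The coefficients have linear growth uniformly in $n$, so the laws of $X$ on $[0,t_*]$ are tight. Any subsequential limit $X^*$ is a continuous semimartingale with quadratic variation $\int S(X_t^*,\alpha^*)dt$ for some $\alpha^*$. It suffices to prove that $\Phi(X^*)>0$ almost surely.

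Along a suitable fixed sequence of partitions, almost every path of $X^*$ has this quadratic variation. On such a path, for every $C^1$ function $g$, the quadratic variation of $g(X^*)$ is $\int S(X_t^*,\alpha^*)[\nabla g(X_t^*)^{\otimes2}]dt$. So if $g$ vanishes on the path, then $\nabla g$ does too. By iteration, an analytic function that vanishes on the path has all derivatives zero there, and is identically zero. Hence $\Phi(X^*)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Put $\mathcal B^n_t=\sqrt{h/2}\sum_{t_i\le t}\{(\Delta_iW)^2/h-1\}$. This process converges weakly to a Brownian motion. We define $n_k$ and the drift inductively. Suppose that $b$ is defined on $[0,s)$, where $s=T_{n_{k-1}}$, or $s=0$ if $k=1$. Let $\sigma$ be the first observation time $t\ge(1+s)^2$ with $\mathcal B_t^n>k\sqrt t$, and let $\sigma=T_n$ if there is none. By the law of the iterated logarithm, we can choose $n=n_k>n_{k-1}$ so large that $h\le1$, $T_n>(1+s)^2$ and
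\[
P(\mathcal B^n_\sigma>k\sqrt\sigma)\ge1-1/k .
\]
Set $b_t=-1$ on $[s,\sigma)$ and $b_t=1$ on $[\sigma,T_n)$. All $O_P$ terms below refer to $k\to\infty$.

For $t\le\sigma$ we have $X_t\le2s-t+W_t$. For $\sigma\le t\le T_n$ we have $X_t=X_\sigma+t-\sigma+W_t-W_\sigma$. Since $1-g(x)\le1\wedge e^x$ and $g(x)\le1\wedge e^{-x}$,
\[
\E\Big[h\sum_{t_i<\sigma}(1-g_i)^2\Big]\le C(1+s),\qquad\E\Big[h\sum_{\sigma\le t_i<T_n}g_i^2\,\Big|\,\mathcal F_\sigma\Big]\le C(1+|X_\sigma|).
\]
Moreover, $|X_\sigma|\le\sigma(1+\sup_{t\ge1}|W_t|/t)$. With $v=\sum_{i<n}g_i^2$, it follows that
\[
hv=\sigma\,O_P(1),\qquad\sqrt{h/2}\sum_ig_{i-1}\{(\Delta_iW)^2/h-1\}=\mathcal B^n_\sigma+\sqrt\sigma\,O_P(1).
\]

We next replace $\Delta_iW$ by $\Delta_iX$. This adds $\sqrt{h/2}\sum_ig_{i-1}(2\bar b_i\Delta_iW+h\bar b_i^2)$, where $\bar b_i$ is the average drift on the $i$-th interval. The terms in $\Delta_iW$ with $t_{i-1}<s$ contribute $O_P(1+s)$, and $1+s\le\sqrt\sigma$. For the later ones $\bar b_i$ is $\mathcal F_{t_{i-1}}$-measurable, so they contribute $O_P(\sqrt{nh^2})$. The terms in $\bar b_i^2$ contribute at most $\sqrt{nh^2}\sqrt{hv}$.

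Consequently $M=\sum_ig_{i-1}\{(\Delta_iX)^2/h-1\}$ satisfies $M/\sqrt v\Pto\infty$. The observations in $[0,1]$ alone show that $v\Pto\infty$. Take $\alpha=v^{-1/2}$ and use $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$. With probability tending to one,
\[
\Lambda_n^{(1)}\ge\alpha M-\alpha^2v=M/\sqrt v-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
The first claim follows from Proposition \ref{p1} and Theorem \ref{t1}. For the second, let $g(x)=e^{-|x|^2}$ and $y_i=\alpha g_{i-1}+\alpha^2$. Then
\[
2\{U_n^{(1)}(\alpha)-U_n^{(1)}(0)\}=\sum_iy_i(|Z_i|^2-3)+3\sum_i\{y_i+\log(1-y_i)\}.
\]
We have $\E\sum_ig_i=\sum_i(1+2t_i)^{-3/2}=O(1/h)=o(\sqrt n)$. Put $\alpha=n^{-1/4}v$ and $Z^{(n)}=(6n)^{-1/2}\sum_i(|Z_i|^2-3)$, so that $Z^{(n)}\dto Z$. Uniformly in $v$,
\[
\sum_iy_i(|Z_i|^2-3)=\sqrt6\,Z^{(n)}v^2+o_P(1)|v|,\qquad\sum_iy_i^2=v^4+o_P(1)v^2 .
\]
The quantity $3\{y_i+\log(1-y_i)\}$ is at most $-y_i^2$ and equals $-\frac32y_i^2(1+O(|\alpha|))$. The maximizing $v$ is therefore tight, and
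\[
\Lambda_n^{(1)}\dto\sup_v\big(\sqrt6\,Zv^2-\tfrac32v^4\big)=\max(Z,0)^2 .\qedhere
\]
\end{proof}

\end{document}
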